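# Anchor and Square-Root Theorems for Strongly Convergent Iterations with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deterministic methods for finding a common fixed point of a sequence of nonexpansive mappings in an infinite-dimensional Hilbert space. The methods carry a bounded number of points between iterations and form affine combinations whose coefficients depend arbitrarily on the distances observed so far. Suppose that, for every sequence with the usual demiclosedness property, the iterates and evaluation points of such a method converge strongly to one common fixed point. We prove that the limit is always selected by an anchor, possibly at infinity. We then prove that, on some sequence of projections, the distance from the iterate to the limit infinitely often exceeds a positive constant times the square root of its distance to the solution set. Hence no such method is Fejér monotone up to any constant factor. The exponent 1/2 is attained with two stored points, and the exponent 1 is attained when the memory grows, however slowly. The lower bounds concern sequences of mappings, not a single fixed mapping.

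**Keywords:** strong convergence; bounded memory; anchor; Fejér monotonicity; inertial method; inclusion problem; Hilbert space

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. Let $A:H\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and let $S:C\to C$ be nonexpansive. Assume that

$$\Omega=F(S)\cap(A+B)^{-1}0\neq\emptyset .$$

With $J_\lambda=(I+\lambda B)^{-1}$ and $\lambda_n\in(0,2\alpha)$, the points of $\Omega$ are the common fixed points of

$$T_n=SJ_{\lambda_n}(I-\lambda_nA). \tag{1}$$

We consider the more general problem of finding a point of $F=\bigcap_nF(T_n)$ for a sequence of nonexpansive mappings.

Mann's iteration [2], $x_{n+1}=\beta_nx_n+(1-\beta_n)T_nx_n$, is Fejér monotone:

$$\|x_m-p\|\le\|x_n-p\|\qquad(p\in F,\ m\ge n). \tag{2}$$

If its iterates converge to $x_\infty$, then (2) gives

$$\|x_n-x_\infty\|\le 2\,d(x_n,F). \tag{3}$$

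This is the estimate that turns error bounds into convergence rates for the iterates. However, iterations of this kind can converge only weakly [3–5]; recent examples appear in [6,7].

Halpern's iteration [8] obtains strong convergence by returning to a fixed anchor. So does Haugazeau's method [9], which Bauschke and Combettes [10] developed into a general weak-to-strong principle. Its hybrid form [11] is

$$\begin{aligned}
C_n&=\{z:\|T_nx_n-z\|\le\|x_n-z\|\},\\
D_n&=\{z:\langle x_1-x_n,z-x_n\rangle\le0\},\\
x_{n+1}&=P_{C_n\cap D_n}x_1 .
\end{aligned} \tag{4}$$

These methods give up (2) and (3).

Cholamjiak, Kesornprom and Pholasa [1] obtained one theorem of each kind for the scheme

$$\begin{aligned}
y_n&=x_n+\theta_n(x_n-x_{n-1}),\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)S\big(\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}(y_n-\lambda_nAy_n)\big).
\end{aligned} \tag{5}$$

**Theorem 1** ([1]). *Let $f:C\to C$ be a contraction, $x_0,x_1\in C$, $\beta_n\in(0,1)$ and $0\le\theta_n\le\theta<1$. Assume that $\liminf\beta_n(1-\beta_n)>0$ and $0<\liminf\lambda_n\le\limsup\lambda_n<2\alpha$.*

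*(i) If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*(ii) If $\alpha_n\equiv0$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

Theorem 1 has two notable features. Its parameter rules are adaptive but need only a few stored points. Also, unlike the earlier result [12], it does not assume $\lambda_{n+1}-\lambda_n\to0$: the proofs never compare the mappings used at different iterations.

We ask whether any method with these two features can combine strong convergence with the stability of Mann's iteration, and show that none can. The setting, made precise in Section 2, is that of deterministic coordinate-free methods in infinite dimension. They must work for all jointly demiclosed sequences $\{T_n\}$, with iterates and evaluation points converging to the same limit. In this setting:

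- Every strongly convergent method with bounded memory has an anchor, possibly at infinity, that selects its limit (Theorem 2).
- Every such method has an instance with $\|x_n-x_\infty\|^2>c\,d(x_n,F)$ for some $c>0$ and infinitely many $n$ (Theorem 3).
- Method (4) attains this square-root order. With memory growing arbitrarily slowly, (2) can be recovered up to any factor greater than one (Theorem 4).

Thus the best exponent of $d(x_n,F)$ in (3) is $1/2$ for every fixed number $k\ge2$ of stored points, and it jumps to $1$ for unbounded memory.

The counterexamples in [3–7] concern particular iterations. Known memory restrictions concern the form of splitting methods [13] or speed of convergence [14,15]. We are not aware of an earlier memory lower bound for strong convergence itself. The idea of rotating an instance without changing what a method observes goes back to Nemirovsky and Yudin [16]. Here the rotations may disturb everything that the method has forgotten, and a duality argument identifies what they cannot move.

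## 2. Preliminaries

From now on, $H$ is infinite-dimensional. We write $\rightharpoonup$ for weak convergence, $P_V$ for the metric projection onto $V$, and $s_+=\max\{s,0\}$. Isometries need not be surjective.

**Definition 1.** A sequence of nonexpansive mappings $T_n:H\to H$ is *admissible* if $F=\bigcap_nF(T_n)\ne\emptyset$ and

$$n_j\to\infty,\quad z_j\rightharpoonup z,\quad z_j-T_{n_j}z_j\to0\qquad\Longrightarrow\qquad z\in F .$$

Conditions of this type are standard; see [10,17].

**Lemma 1.** *If $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$, then (1) is admissible and $F=\Omega$.*

**Proof.** Clearly $\Omega\subset F$. Take $p\in\Omega$ and $z_j\rightharpoonup z$ as in Definition 1. Put $\mu_j=\lambda_{n_j}$ and $u_j=J_{\mu_j}(z_j-\mu_jAz_j)$. The usual forward–backward estimate [18] gives

$$\|T_{n_j}z_j-p\|^2\le\|u_j-p\|^2\le\|z_j-p\|^2-\Big(1-\frac{\mu_j}{2\alpha}\Big)\|z_j-u_j\|^2 .$$

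Hence $z_j-u_j\to0$ and $u_j-Su_j\to0$. Demiclosedness of $I-S$ gives $Sz=z$. Moreover, $(z_j-u_j)/\mu_j+Au_j-Az_j\in(A+B)u_j$ tends to zero. Since $A+B$ is maximal monotone, $0\in(A+B)z$. Constant sequences $z_j$ show that $F\subset\Omega$. □

**Definition 2.** A *$k$-point method* starts from a fixed tuple $X_1\in H^k$. Iteration $n$ begins with the list of points $X_n$ and proceeds as follows.

1. A finite positive number of times, the method forms an affine combination $y$ of the listed points and appends $y$ and $T_ny$ to the list.
2. It then forms $k$ affine combinations of the listed points, calls them $X_{n+1}$, and discards the list.

Every decision, including the choice of the real coefficients, is a function of the *record*. The record consists of the matrices of pairwise distances of all lists seen so far.

The *iterate* $x_n$ is the first entry of $X_n$. We denote the affine hull of $X_n$ by $M_n$, and the set of points at which $T_n$ is evaluated by $Y_n$. The method is *strongly convergent* if, for every admissible sequence, there is $x_\infty\in F$ such that

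$$x_n\to x_\infty\qquad\text{and}\qquad\max_{y\in Y_n}\|y-x_\infty\|\to0 .$$

Scalar memory and computation are unrestricted, and the coefficients may be negative or unbounded. Storing the origin as one more point allows arbitrary linear combinations and inner products. The definition covers Mann and Ishikawa iterations, multi-step inertia, Halpern iterations with adaptive restarts, Anderson acceleration with a finite window, and (4). It also covers (5) with constant $f$, applied to black-box mappings.

For a sequence $\mathbf E=\{E_n\}$ of subspaces of dimension at most $k$, put

$$\mathcal L(\mathbf E)=\Big\{\lim_nf_n:\ f_n\in E_n,\ \sum_n\|f_{n+1}-f_n\|<\infty\Big\}.$$

This is a linear space. Its dimension is at most $k$, because sequences with linearly independent limits are eventually linearly independent.

In the next three lemmas, $\mathcal H$ is a Hilbert space isomorphic to $H$, and $E_n\subset\mathcal H$. A *chain from $N$* is a finite sequence $c_N=0,c_{N+1},\dots,c_m$ with $c_n-c_{n-1}\perp E_n$ for $N<n\le m$.

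**Lemma 2.** *Let $\|G\|=1$ and $G\perp\mathcal L(\mathbf E)$. For every $N$ and $\varepsilon>0$, there is a chain from $N$ that stays within $\varepsilon$ of the segment $[0,G]$ and ends within $\varepsilon$ of $G$.*

**Proof.** Let $\Gamma$ be the set of endpoints of chains from $N$ that stay in the closed unit ball. Chains can be prolonged by repeating their last term, so $\Gamma$ is convex and symmetric. We claim that $G\in\overline\Gamma$.

Otherwise, there is $v$ with $|\langle c,v\rangle|\le1<\langle G,v\rangle$ for all $c\in\Gamma$. Fix $m>N$. The chains ending at time $m$ form a subspace of $\mathcal H^{m-N}$ with the maximum norm. On it, the functional $c\mapsto\langle c_m,v\rangle$ has norm at most one. The Hahn–Banach theorem gives $r_{N+1},\dots,r_m$ with $\sum\|r_l\|\le1$ and

$$\langle c_m,v\rangle=\sum_{l=N+1}^m\langle c_l,r_l\rangle$$

for all such chains.

Put $f_n=v-\sum_{l=n}^mr_l$. For $u\perp E_n$, test the identity on the chain that is $0$ before time $n$ and $u$ from then on. This gives $\langle u,f_n\rangle=0$, so $f_n\in E_n$. Also,

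$$\sum_{n=N+1}^{l-1}\|f_{n+1}-f_n\|+\|v-f_l\|\le1\qquad(N<l\le m). \tag{6}$$

Let $m\to\infty$. Each $E_n$ is finite-dimensional, so a diagonal argument gives $f_n\in E_n$ satisfying (6) for every $l>N$. Then $f_n\to f\in\mathcal L(\mathbf E)$ and $\|v-f\|\le1$. Hence $\langle G,v\rangle=\langle G,v-f\rangle\le1$, a contradiction.

The claim holds for every $N$. Take an integer $L\ge2/\varepsilon$ and $L$ chains on consecutive time intervals, each staying in the unit ball and ending within $\varepsilon/2$ of $G$. Concatenate their increments and divide by $L$. The resulting chain has the required properties. □

**Lemma 3.** *Let $E\subset\mathcal H$ and $V\subset H$ be finite-dimensional subspaces, and let $\Psi:\mathcal H\to H$ be a linear isometry. Let $L:\mathcal H\to V$ be linear, with $\|L\|\le1$ and $L=P_V\Psi$ on $E$. Then there is a linear isometry $\Psi'$ with $\Psi'=\Psi$ on $E$ and $P_V\Psi'=L$.*

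**Proof.** We use the standard dilation argument. Put $\Delta=(I-L^*L)^{1/2}$. For $x\in E$ we have $\|\Delta x\|=\|P_{V^\perp}\Psi x\|$. Thus $\Delta x\mapsto P_{V^\perp}\Psi x$ is an isometry from the finite-dimensional space $\Delta E$ into $V^\perp$. Extend it to a linear isometry $U:\mathcal H\to V^\perp$, and put $\Psi'=L+U\Delta$. □

**Lemma 4.** *Let $G\perp\mathcal L(\mathbf E)$ and $d(G,E_n)\to0$. For every linear isometry $\Psi_1:\mathcal H\to H$, there are linear isometries $\Psi_n:\mathcal H\to H$, $n\ge2$, such that*

$$\Psi_n=\Psi_{n-1}\ \text{ on }E_n\qquad\text{and}\qquad\Psi_nG\rightharpoonup0 .$$

**Proof.** We may assume that $\|G\|=1$. The subspaces $\bigcap_{n>N}E_n$ increase with $N$, so they equal a fixed subspace $E_*$ for all $N\ge N_1$. Since $E_*\subset\mathcal L(\mathbf E)$, we have $G\perp E_*$. Put $\delta_N=\sup_{n>N}d(G,E_n)$.

*Step 1: one round.* Suppose that $\Psi_N$ is given, with $N\ge N_1$. Let $V\subset H$ be finite-dimensional and let $0<\varepsilon\le1$. We construct $\Psi_n$ up to some time $m>N$ so that

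$$\|P_V\Psi_nG-\mu_nP_V\Psi_NG\|\le2(k+1)\delta_N\quad(N<n\le m),\qquad\|P_V\Psi_mG\|\le\varepsilon, \tag{7}$$

for some scalars $|\mu_n|\le2$. By Lemma 3, it suffices to construct operators $L_n:\mathcal H\to V$ of norm at most one, with $L_N=P_V\Psi_N$ and $L_n=L_{n-1}$ on $E_n$.

Choose $N<n_1<\dots<n_j$, with $j\le k+1$ and $\bigcap_iE_{n_i}=E_*$. For $N<n\le n_j$, put $L_n=L_{n-1}P_{E_n}$ if $n$ is one of the $n_i$, and $L_n=L_{n-1}$ otherwise. Then

$$L_{n_j}=L_N\Pi,\qquad\Pi=P_{E_{n_1}}\cdots P_{E_{n_j}}.$$

The operator $\Pi$ is the identity on $E_*$ and preserves $E_*^\perp$. Its norm $\gamma$ on $E_*^\perp$ is less than one. Indeed, $\Pi$ has finite rank, and $\|\Pi x\|=\|x\|$ forces $x\in E_*$.

Decrease $\varepsilon$ so that $\gamma(1+\varepsilon)\le1$. Take a chain $c_{n_j},\dots,c_m$ from Lemma 2 and define

$$L_nx=L_N\Pi\big(x-\langle x,c_n\rangle G\big)\qquad(n_j<n\le m).$$

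The chain condition gives $L_n=L_{n-1}$ on $E_n$.

Both $G$ and $c_n$ are orthogonal to $E_*$. Hence $x\mapsto x-\langle x,c_n\rangle G$ is the identity on $E_*$ and preserves $E_*^\perp$. Its norm is at most $1+\varepsilon$, because $c_n$ is within $\varepsilon$ of $[0,G]$. Therefore $\|L_n\|\le1$.

Every product of at most $k+1$ of the projections $P_{E_n}$, $n>N$, moves $G$ by at most $(k+1)\delta_N$. Thus (7) holds with $\mu_n=1$ for $n\le n_j$ and $\mu_n=1-\langle G,c_n\rangle$ afterwards; note that $|\mu_m|\le\varepsilon$.

*Step 2: iteration.* Put $\Psi_n=\Psi_1$ for $n\le N_1$. In round $l$, apply Step 1 with

$$N=N_l,\qquad V=V_l=\operatorname{span}\{\Psi_nG:n\le N_l\},\qquad\varepsilon=1/l,$$

and call the final time $N_{l+1}$. Since $V_{l-1}\subset V_l$, (7) gives

$$\|P_{V_{l-1}}\Psi_nG\|\le\frac{2}{l-1}+2(k+1)\delta_{N_l}\qquad(l\ge2,\ N_l<n\le N_{l+1}).$$

The right side tends to zero. The unit vectors $\Psi_nG$ all lie in $\bigcup_lV_l$, so they converge weakly to zero. □

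## 3. Anchor Theorem

Consider a run of a $k$-point method. An *anchor* is the limit of a sequence $a_n\in M_n$ of finite length, that is, with $\sum\|a_{n+1}-a_n\|<\infty$. An *anchor at infinity* is a nonzero limit of a sequence $w_n\in M_n-M_n$ of finite length. To treat both together, put

$$\widehat M_n=\operatorname{span}\{(x,1):x\in M_n\}\subset H\oplus\mathbb R,\qquad\mathcal A=\mathcal L(\{\widehat M_n\}).$$

If $(b,t)\in\mathcal A$ and $t\ne0$, then $b/t$ is an anchor.

**Theorem 2.** *Let a strongly convergent $k$-point method run on an admissible sequence, with limit $x_\infty$. Then the run has an anchor, and there is a nonzero $(b,t)\in\mathcal A$ with $t\ge0$ and*

$$\langle b-tx_\infty,\ q-x_\infty\rangle\le0\qquad\text{for all }q\in F. \tag{8}$$

*Consequently, either $x_\infty=P_Fa$ for some anchor $a$, or $x_\infty$ maximizes $\langle w,\cdot\rangle$ over $F$ for some anchor at infinity $w$.*

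**Proof.** We claim that there are no $q\in F$ and $\mu>0$ such that

$$\langle b-tx_\infty,\ q-x_\infty\rangle=\mu t\qquad\text{for all }(b,t)\in\mathcal A. \tag{9}$$

Suppose that there are. We construct an admissible sequence on which the method fails.

*Step 1: choice of a solution.* Choose $\lambda\in(0,1]$ so small that $\lambda\mu-\lambda^2\|q-x_\infty\|^2>0$, and let $\tau$ be the positive square root of this number. Put $p'=x_\infty+\lambda(q-x_\infty)$, which belongs to the convex set $F$.

Identify $H$ with $H\times\{0\}$ in $\mathcal H=H\oplus\mathbb R$, and extend $T_n$ by $T_n(x,s)=(T_nx,s)$. The point $p=(p',-\tau)$ is fixed by every extended mapping. Put

$$E_n=\operatorname{span}(M_n-p),\qquad G=x_\infty-p=(x_\infty-p',\tau).$$

Then $d(G,E_n)\le\|x_n-x_\infty\|\to0$.

The isomorphism $\Lambda(b,t)=(b-tp',\tau t)$ maps $\widehat M_n$ onto $E_n$, so $\mathcal L(\mathbf E)=\Lambda\mathcal A$. For $(b,t)\in\mathcal A$, (9) gives

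$$\langle G,\Lambda(b,t)\rangle=-\lambda\langle b-tx_\infty,q-x_\infty\rangle+t\big(\lambda^2\|q-x_\infty\|^2+\tau^2\big)=0 .$$

Thus Lemma 4 applies.

*Step 2: a run with the same record.* Choose a linear isometry $\Psi_1:\mathcal H\to H$ fixing the points of $X_1$, and take $\Psi_n$ from Lemma 4. Put

$$\tilde p=\Psi_1p,\qquad\Phi_nx=\tilde p+\Psi_n(x-p).$$

These affine isometries satisfy $\Phi_{n+1}=\Phi_n$ on $M_{n+1}$. Let $K_n$ be the convex hull of the finite set $\{\tilde p\}\cup\Phi_nT_nY_n$, and define

$$\widetilde T_nz=P_{K_n}\Phi_nT_n\big(p+\Psi_n^*(z-\tilde p)\big)\qquad(z\in H).$$

Each $\widetilde T_n$ is nonexpansive and fixes $\tilde p$. Moreover, $\widetilde T_n\Phi_ny=\Phi_nT_ny$ for $y\in Y_n$.

Run the method on $\{\widetilde T_n\}$. By induction, its list in iteration $n$ is the image under $\Phi_n$ of the original list. Indeed, isometric lists give the same record and hence the same decisions, and $\Phi_nX_{n+1}=\Phi_{n+1}X_{n+1}$. The new iterates therefore satisfy

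$$\|\tilde x_n-\tilde p\|=\|x_n-p\|\ge\tau. \tag{10}$$

*Step 3: admissibility.* We have $\|T_ny-x_\infty\|\le\|y-x_\infty\|\to0$ uniformly for $y\in Y_n$. Hence, uniformly in these $y$,

$$\Phi_nT_ny=\tilde p+\Psi_nG+o(1).$$

Since $\Psi_nG\rightharpoonup0$, every sequence $z_n\in K_n$ converges weakly to $\tilde p$. The range of $\widetilde T_n$ lies in $K_n$. It follows that $\{\widetilde T_n\}$ is admissible and has $\tilde p$ as its only common fixed point. Now (10) contradicts strong convergence, and the claim is proved.

*Step 4: separation.* Taking $q=x_\infty$ in the claim shows that the functional $\chi(b,t)=t$ is not identically zero on $\mathcal A$. So an anchor exists.

For $q\in F$, the left side of (9) defines an element $\Theta(q)$ of the finite-dimensional dual space $\mathcal A^*$. The set $\Theta(F)$ is convex and contains $0$. By the claim, it is disjoint from the ray $\{\mu\chi:\mu>0\}$. Separating these sets gives a nonzero $(b,t)\in\mathcal A$ with

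$$\langle b-tx_\infty,q-x_\infty\rangle\le\mu t\qquad(q\in F,\ \mu>0).$$

Taking $q=x_\infty$ gives $t\ge0$, and letting $\mu\to0$ gives (8).

If $t>0$, then (8) says that $x_\infty=P_F(b/t)$. If $t=0$, take finite-length sequences $(b_n,t_n)\in\widehat M_n$, converging to $(b,0)$, and $a_n\in M_n$. Then $b_n-t_na_n\in M_n-M_n$ has finite length and converges to $b$. Thus $b$ is an anchor at infinity. □

## 4. Square-Root Theorem

**Theorem 3.** *Let a $k$-point method be strongly convergent, and let $\{\varepsilon_n\}$ be any nonnegative sequence tending to zero. Then there are a constant $c>0$ and polyhedra $Q_1\supset Q_2\supset\cdots$, with nonempty intersection $F$, such that the run on $T_n=P_{Q_n}$ satisfies*

$$\|x_n-x_\infty\|^2>c\,\big(d(x_n,F)+\varepsilon_n\big)\qquad\text{for infinitely many }n.$$

The idea is as follows. A cut of depth $\sigma^2$ can turn a normal of the solution set through an angle of order $\sigma$. By Theorem 2, either the iterate or the anchor must then move by an amount of order $\sigma$. An anchor of finite length cannot always be the one that moves.

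Fix an orthonormal sequence $\{e_j\}$ orthogonal to the points of $X_1$, and write $x[j]=\langle x,e_j\rangle$. Put $Q_0=H$. *Move $n$* produces $Q_n$ in one of three ways:

- an *idle move*: $Q_n=Q_{n-1}$;
- a *push* of size $\sigma>0$: $Q_n=Q_{n-1}\cap\{x:x[n]\ge\sigma\}$;
- a *tilt* of size $\sigma>0$ against an index $i<n$:

$$Q_n=\{x:\ x-\sigma(\sigma-x[n])_+\,e_i\in Q_{n-1}\}.$$

A move of size $\sigma$ *costs* $\sigma^2$, and an idle move costs nothing. A *play* is an infinite sequence of moves of finite total cost. It defines $T_n=P_{Q_n}$ and $F=\bigcap_nQ_n$.

**Lemma 5.** *Every play has the following properties.*

*(i) The sets $Q_n$ are decreasing polyhedra. Each $Q_n$ is invariant under adding vectors orthogonal to $e_1,\dots,e_n$, and under adding nonnegative multiples of any $e_j$.*

*(ii) Let $q\in Q_n$ with $q[j]=0$ for $j>n$. If the moves after $n$ have total cost $\rho$, then $d(q,F)\le\sqrt\rho+\rho$. In particular, $F\ne\emptyset$ and $\{P_{Q_n}\}$ is admissible.*

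*(iii) The set $M_n$ depends only on the first $n-1$ moves, and its points satisfy $x[j]=0$ for $j\ge n$.*

*(iv) Suppose that move $n$ is a tilt of size $\sigma$ against $i$. If $x\in F$ and $0\le\lambda\le\sigma-x[n]$, then $x+\lambda(e_n-\sigma e_i)\in F$.*

**Proof.** (i) The invariance properties follow by induction. They show that a tilt produces the polyhedron

$$Q_{n-1}\cap\{x:x-\sigma(\sigma-x[n])e_i\in Q_{n-1}\}.$$

(ii) Starting from $q$, add $\sigma e_l$ for a push at time $l$, and add $\sigma^2e_i$ for a tilt against $i$. After move $l$, the resulting point lies in $Q_l$ and has zero coordinates beyond $l$. These points converge to a point of $F$. The push contributions are orthogonal and have total norm at most $\sqrt\rho$. The tilt contributions have total norm at most $\rho$.

Taking $n=0$ and $q=0$ shows that $F\neq\emptyset$. Admissibility follows because the sets $Q_n$ are decreasing, closed and convex.

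(iii) By (i), $P_{Q_l}x-x\in\operatorname{span}\{e_1,\dots,e_l\}$. Now use induction.

(iv) We prove the assertion with $Q_l$ in place of $F$, by induction on $l\ge n$. Put $x'=x+\lambda(e_n-\sigma e_i)$. For $l=n$,

$$x'-\sigma(\sigma-x'[n])_+e_i=x-\sigma(\sigma-x[n])e_i+\lambda e_n\in Q_{n-1}.$$

For $l>n$ we have $x'[l]=x[l]$, so idle moves and pushes preserve the assertion. A tilt subtracts the same nonnegative multiple of some $e_j$ from $x$ and $x'$. This does not increase the $n$th coordinate, so the induction hypothesis applies to the shifted point. □

The next lemma is a form of the Baire category theorem.

**Lemma 6.** *Suppose that countably many classes cover all plays. Then there are a class $\mathcal C$, a finite sequence of moves $\pi$, and $\rho>0$ with the following property. For every finite extension $\pi'$ of $\pi$ with additional cost less than $\rho$, and every $\rho'>0$, some play in $\mathcal C$ extends $\pi'$ with remaining cost at most $\rho'$.*

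**Proof.** Suppose not, and enumerate the classes. Start with the empty sequence $\pi_0$ and $\rho_0=1$. At step $l$, choose an extension $\pi_l$ of $\pi_{l-1}$, with additional cost $s_l<\rho_{l-1}$, and $0<\rho_l\le\rho_{l-1}-s_l$. Choose them so that no play in class $l$ extends $\pi_l$ with remaining cost at most $\rho_l$. Adding idle moves, we may assume that the lengths of the $\pi_l$ tend to infinity. Their union is a play whose cost after $\pi_l$ is at most $\rho_l$ for every $l$. It belongs to no class, a contradiction. □

**Proof of Theorem 3.** Suppose that the conclusion fails for every play.

*Step 1: countably many classes.* A *$\kappa$-track* on an interval of times is a sequence of $\kappa$-dimensional subspaces $W_l\subset\widehat M_l$ whose length $\sum_l\|P_{W_{l+1}}-P_{W_l}\|$ is at most one.

If $\dim\mathcal A=\kappa$, then a $\kappa$-track exists on $[N,\infty)$ for all large $N$. To see this, take the spans of finite-length sequences converging to a basis of $\mathcal A$. The projection onto the span of a linearly independent tuple is a locally Lipschitz function of the tuple.

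Conversely, along any infinite $\kappa$-track, $P_{W_l}$ converges in norm to a projection of rank $\kappa$. Each vector $v$ in its range is the limit of the finite-length sequence $P_{W_l}v$, so $v\in\mathcal A$. Therefore,

$$\dim\mathcal A=\kappa\quad\Longrightarrow\quad P_{W_l}\to P_{\mathcal A}\ \text{ along every infinite $\kappa$-track}. \tag{11}$$

For each play, choose a unit vector $(b,t)$ from Theorem 2, and put $\nu=tx_\infty-b$. Then

$$\langle\nu,q-x_\infty\rangle\ge0\qquad(q\in F). \tag{12}$$

By Lemma 5(i), $\nu$ lies in the closed span of the $e_j$ and has nonnegative coordinates. If $\nu=0$, then $t>0$. Hence there are integers $\kappa,N,R\ge1$ and $i\ge0$ such that:

(a) $\dim\mathcal A=\kappa$, and there is a $\kappa$-track on $[N,\infty)$;

(b) either $i=0$, $\nu=0$ and $t\ge1/R$, or $i\ge1$ and $\nu[i]\ge1/R$;

(c) $\|x_n-x_\infty\|^2\le(d(x_n,F)+\varepsilon_n)/(16R^2)$ for all $n\ge N$.

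Property (c) comes from our supposition, by taking $N$ large after choosing $R$. Classify the plays by $(\kappa,N,R,i)$, and take $\mathcal C,\pi,\rho$ from Lemma 6. Fix $\sigma\in(0,1]$ with $10R\sigma<\rho$.

*Step 2: forcing the anchor to move.* Let $\pi'$ extend $\pi$ with additional cost less than $\rho-2\sigma^2$. Idling forever after $\pi'$ is a play, on which the method converges. We can therefore idle until a time $n>\max\{N,i\}$ with

$$d(x_n,Q_{n-1})\le\sigma^2,\qquad\varepsilon_n\le\sigma^2 .$$

Let move $n$ have size $\sigma$. It is a push if $i=0$, and a tilt against $i$ otherwise. By Lemma 6, continue to a play in $\mathcal C$ with remaining cost at most $\sigma^4/4$. We claim that, for this play,

$$|b[n]|\ge\frac{\sigma}{2R}. \tag{13}$$

If $i=0$, then $b=tx_\infty$ and $x_\infty[n]\ge\sigma$, so (13) holds.

Let $i\ge1$, and put $q=P_{Q_{n-1}}x_n$. Then $q+\sigma^2e_i$ lies in $Q_n$ and has zero coordinates beyond $n$. Lemma 5(ii) gives $d(x_n,F)\le3\sigma^2$. Since $x_n[n]=0$, property (c) yields

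$$|x_\infty[n]|\le\|x_\infty-x_n\|\le\frac{\sigma}{2R}.$$

By Lemma 5(iv), $x_\infty+\frac\sigma2(e_n-\sigma e_i)\in F$. Hence (12) gives $\nu[n]\ge\sigma\nu[i]\ge\sigma/R$. As $0\le t\le1$,

$$b[n]=tx_\infty[n]-\nu[n]\le-\frac{\sigma}{2R},$$

which proves (13).

*Step 3: reduction to a finite time.* Put $\hat e_n=(e_n,0)$. Since $(b,t)$ is a unit vector in $\mathcal A$, (13) gives

$$\|P_{\mathcal A}\hat e_n\|\ge\frac{\sigma}{2R}.$$

There is $n'>n$ such that every $\kappa$-track on $[N,n']$ satisfies $\|P_{W_l}\hat e_n\|>\sigma/(4R)$ for some $l\in[n,n']$. Indeed, the $\kappa$-dimensional subspaces of each $\widehat M_l$ form a compact set. If there were no such $n'$, a diagonal argument would give an infinite track with $\|P_{W_l}\hat e_n\|\le\sigma/(4R)$ for all $l\ge n$. This contradicts (11).

By Lemma 5(iii), $P_{W_n}\hat e_n=0$. Therefore,

$$\text{every $\kappa$-track on $[N,n']$ has length greater than }\frac{\sigma}{4R}\text{ on }[n,n']. \tag{14}$$

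Cut the play off after move $n'$. This extends $\pi'$ at a cost of at most $2\sigma^2$. By Lemma 5(iii), statement (14) remains true for every further continuation.

*Step 4: conclusion.* Starting from $\pi$, perform Steps 2 and 3 successively $L=\lceil4R/\sigma\rceil$ times. This is possible because the total cost is at most

$$2\sigma^2L\le10R\sigma<\rho .$$

By Lemma 6, some play in $\mathcal C$ extends the resulting sequence. By (a), that play has a $\kappa$-track on $[N,\infty)$. Applying (14) on the $L$ disjoint intervals shows that its length exceeds $L\sigma/(4R)\ge1$. This contradicts the definition of a track. □

**Corollary 1.** *Fix a $k$-point method and a nonnegative sequence $\varepsilon_n\to0$. Suppose that, for each admissible sequence, there are $K$, $N$ and $\beta>1/2$ such that*

$$\|x_m-p\|\le K\big(\|x_n-p\|^\beta+\varepsilon_n\big)\qquad(p\in F,\ m\ge n\ge N).$$

*Then the method is not strongly convergent. In particular, no strongly convergent $k$-point method always satisfies (2) up to a constant factor, even one depending on the instance.*

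**Proof.** Suppose that the method is strongly convergent. On any admissible sequence, $s_n=d(x_n,F)\to0$. Taking $p=P_Fx_n$ and letting $m\to\infty$ gives

$$\|x_n-x_\infty\|\le s_n+K(s_n^\beta+\varepsilon_n).$$

The square of the right side is $o(s_n+\varepsilon_n)$, contrary to Theorem 3. □

**Remark 1.** Theorem 2 says little about a run whose limit is itself an anchor, such as a run of finite length. This cannot happen on every play. Otherwise we could always choose $\nu=0$ in Step 1, and the proof for $i=0$ does not use (c). For $k=1$, the limit is the only possible anchor, so no $1$-point method is strongly convergent.

## 5. Sharpness and Examples

We first describe a method whose memory grows. It uses the vector stop operator of hysteresis theory [19] at infinitely many scales. Dry friction has been used to obtain paths of finite length in [20].

Fix $\theta>0$ and a nondecreasing sequence of positive integers $k_n\to\infty$. Put $\theta_j=2^{-j}\theta$, and let $P_j$ be the projection onto the closed ball of radius $1/j$ about the origin. Starting from $w_1=x_1$ and $v_1^j=0$, define

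$$\begin{aligned}
x_n&=w_n+\sum_j\theta_jv_n^j,\qquad d_n=\frac{T_nx_n-x_n}{1+\theta},\qquad w_{n+1}=w_n+d_n,\\
v_{n+1}^j&=\begin{cases}P_j(v_n^j+d_n),&j\le k_n,\\0,&j>k_n.\end{cases}
\end{aligned} \tag{15}$$

This follows the rules of Definition 2, except that iteration $n$ passes on $k_n+1$ points: $x_{n+1}$ and $x_{n+1}-v_{n+1}^j$ for $j\le k_n$.

**Theorem 4.** *Let $\{T_n\}$ be admissible.*

*(i) The $2$-point method (4) converges strongly to $x_\infty=P_Fx_1$, and*

$$\|x_n-x_\infty\|^2\le2\,d(x_1,F)\,d(x_n,F).$$

*(ii) Method (15) converges strongly to a point of $F$, and*

$$\|x_m-p\|\le\sqrt{1+\theta}\,\|x_n-p\|\qquad(p\in F,\ m\ge n).$$

**Proof.** (i) This is the classical argument of [9–11]. The point $x_{n+1}$ is an affine combination of $x_1,x_n,T_nx_n$, with coefficients determined by their distances. By induction, $F\subset C_n\cap D_n$.

Put $r_n=\|x_n-x_1\|$ and $r=d(x_1,F)$. Then $r_n\le r$ and $\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2$. Consequently,

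$$\|T_nx_n-x_n\|\le2\|x_{n+1}-x_n\|\to0 .$$

All weak cluster points therefore lie in $F$, so $r_n\to r$. Since $P_Fx_1\in D_n$,

$$\|x_n-P_Fx_1\|^2\le r^2-r_n^2\le2r(r-r_n)\le2r\,d(x_n,F).$$

The first inequality proves convergence, and the last proves the estimate.

(ii) Put $\ell_n^j=(\|v_n^j+d_n\|-1/j)_+$. For $j\le k_n$ and $\|\bar v\|\le1/j$, the formula for projection onto a ball gives

$$\|v_{n+1}^j-\bar v\|^2\le\|v_n^j+d_n-\bar v\|^2-2(1/j-\|\bar v\|)\ell_n^j .$$

Fix $p\in F$ and $N$. Choose $\bar v^j$ with $\|\bar v^j\|\le1/j$ and $\bar v^j=0$ for $j>k_N$. Put $\bar w=p-\sum_j\theta_j\bar v^j$ and

$$\mathcal E_n=\|w_n-\bar w\|^2+\sum_j\theta_j\|v_n^j-\bar v^j\|^2 .$$

Expanding the squares gives, for $n\ge N$,

$$\mathcal E_{n+1}+2\sum_{j\le k_n}\theta_j(1/j-\|\bar v^j\|)\ell_n^j\le\mathcal E_n+2\langle d_n,x_n-p\rangle+(1+\theta)\|d_n\|^2\le\mathcal E_n. \tag{16}$$

The last inequality holds because the two added terms sum to $(\|T_nx_n-p\|^2-\|x_n-p\|^2)/(1+\theta)$.

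First take $\bar v^j=0$. Then $\sum_n\ell_n^j<\infty$ for each $j$. Once $k_n\ge j$, the increments of $w_n-v_n^j$ have norm $\ell_n^j$, so this sequence converges. It stays within $1/j$ of $w_n$, and $j$ is arbitrary. Hence $\{w_n\}$ is Cauchy.

It follows that each $\{v_n^j\}$ converges, that $\{x_n\}$ converges by dominated convergence, and that $d_n\to0$. By admissibility, the limit belongs to $F$.

Next take $\bar v^j=v_N^j$, so that $\mathcal E_N=\|x_N-p\|^2$. For $m\ge N$, the Cauchy–Schwarz inequality and (16) give

$$\|x_m-p\|^2\le(1+\theta)\mathcal E_m\le(1+\theta)\|x_N-p\|^2 .$$

This completes the proof. □

**Example 1.** By Lemma 1, method (15) applied to (1) converges strongly to a point of $\Omega$ whenever $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$. It needs neither a viscosity term nor conditions on the lengths of the steps. Its iterates satisfy

$$\|x_n-x_\infty\|\le(1+\sqrt{1+\theta})\,d(x_n,\Omega).$$

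**Example 2.** Consider the scheme of Theorem 1(ii) for a general admissible sequence:

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)T_ny_n .$$

Let $\beta_n\in[0,1]$ and $\theta_n\in[0,\theta]$, with $\theta<1$, be any functions of the record. Impose the safeguard used in [1,21], namely $\theta_n\|x_n-x_{n-1}\|^2\le\eta_n$ for a prescribed summable sequence $\{\eta_n\}$.

For $p\in F$, the numbers $\phi_n=\|x_n-p\|^2$ satisfy

$$\phi_{n+1}-\phi_n\le\theta(\phi_n-\phi_{n-1})_++2\eta_n .$$

Summing and using $(\phi_n-\phi_{n-1})_+\le\phi_n$, we obtain

$$\phi_m\le\frac{\phi_n+2\sum_{l\ge n}\eta_l}{1-\theta}\qquad(m\ge n).$$

By Corollary 1, no such parameter rule gives strong convergence for all admissible sequences. Nor does any modification within Definition 2 that preserves an estimate of this form.

**Remark 2.** Theorems 2 and 3 use convergence on the whole class of admissible sequences. We have not proved them for methods required to work only for one fixed nonexpansive mapping, or only for sequences (1) with fixed $A$, $B$ and $S$. A fixed mapping can be evaluated again at earlier points and may therefore serve as external memory. Randomized methods, methods using a fixed coordinate system, and methods with an additional oracle, such as a general contraction $f$, are also outside Definition 2.
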